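\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\Lie}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Internal stabilization of Oldroyd-B flows]{Internal Stabilization of Oldroyd-B Flows on the Torus:\\ A Streamline Condition for Analytic Flows\\ and a Smooth Counterexample}
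\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stabilization of steady flows of the nonlinear Oldroyd-B system, with solvent viscosity and without stress diffusion, on the torus of dimension two or three. The control is a body force supported in an open set $\omega$. Suppose that the steady velocity is real analytic, that its stretching exponent $\Lambda$ and the relaxation rate $\delta$ satisfy $5\Lambda<\delta$, and that almost every streamline meets $\omega$. We prove that a finite dimensional linear feedback then gives local exponential stability at any rate below $\delta-4\Lambda$. For analytic planar flows without stagnation points, every nonempty $\omega$ works.

We then show that analyticity cannot be replaced by smoothness, in contrast with the Navier--Stokes equations. For all values of the material constants and every band $\{|x_2|\le\eta\}$, however thin, we construct a $C^\infty$ planar steady flow without stagnation points which has an unstable adjoint mode whose velocity vanishes outside the band. Under every control acting outside the band, certain perturbations of size $\epsilon$ grow to size at least $c\sqrt\epsilon$.
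\end{abstract}

\maketitle

\section{Introduction}

An unstable steady flow of a Newtonian fluid can be stabilized by finitely many actuators placed in any open set. It is natural to ask whether this remains true for polymeric liquids, whose stress depends on the history of each particle. We study the question for the Oldroyd-B system \cite{Ol} on $\TT^d=(\R/2\pi\mathbb Z)^d$, $d\in\{2,3\}$:
\begin{align}
\partial_tu+u\cdot\nabla u-\nu\Delta u+\nabla p&=\kappa\dv\Theta+f+h,\qquad \dv u=0,\label{OB1}\\
\partial_t\Theta+\Lie_u\Theta+\delta(\Theta-I)&=0.\label{OB2}
\end{align}
Here $\nu,\kappa,\delta>0$, $u$ is the velocity, $\Theta$ is the symmetric conformation tensor, and
\[
\Lie_u\Theta=u\cdot\nabla\Theta-(\nabla u)\Theta-\Theta(\nabla u)^T,\qquad (\nabla u)_{ij}=\partial_ju_i .
\]
The force $f$ maintains a steady solution $(U,\Theta_e)$, and the control $h$ is supported in a nonempty open set $\omega$. The perturbation $z=(v,\tau)=(u-U,\Theta-\Theta_e)$ solves the controlled system
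\begin{equation}\label{NL}
\begin{aligned}
\partial_tv+U\cdot\nabla v+v\cdot\nabla U-\nu\Delta v+\nabla q-\kappa\dv\tau&=h-v\cdot\nabla v,\qquad\dv v=0,\\
\partial_t\tau+\Lie_U\tau+\delta\tau+\Lie_v\Theta_e&=-\Lie_v\tau .
\end{aligned}
\end{equation}
We look for a feedback of finite rank such that, for all small initial data,
\begin{equation}\label{goal}
\|z(t)\|_{H^2}\le Ce^{-\gamma t}\|z(0)\|_{H^2},\qquad t\ge0 .
\end{equation}

For the Navier--Stokes equations, internal stabilization was established by Barbu \cite{Ba} and by Barbu and Triggiani \cite{BT}. Barbu, Rodrigues and Shirikyan \cite{BRS} extended it to nonstationary flows. The control region may be arbitrary because of the unique continuation theorem of Fabre and Lebeau \cite{FL}: an eigenfunction of the adjoint linearized operator cannot vanish on an open set. Badra and Takahashi \cite{BaTa} give a general account of this principle.

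For viscoelastic fluids, most results concern models in which the stress is not carried by the flow. If $\Lie_u\Theta$ is replaced by $\Lie_uI$ in \eqref{OB2}, and $\Theta(0)=I$, the elastic force becomes
\begin{equation}\label{memory}
\kappa\int_0^te^{-\delta(t-s)}\Delta u(s)\,ds .
\end{equation}
Dharmatti, Manna and Mukherjee \cite{DMM} stabilized the linearization at rest of the resulting integro-differential equation by a finite dimensional feedback. For that model they raised the problem of stabilizing an unstable nonzero steady state. Akram, Bag and Mohan \cite{ABM} studied it with a feedback designed for the constant coefficient part of the linearization, and Munteanu \cite{Mu} considered boundary feedback. On the controllability of the linear models, see \cite{DF,CMRR,FMS}. With \eqref{memory}, an eigenfunction solves an Oseen system with viscosity $\nu+\kappa/(\lambda+\delta)$, so the relevant unique continuation problem is the Newtonian one.

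The model \eqref{memory} has the same linearization at rest as \eqref{OB1}--\eqref{OB2}, but this is no longer so around a nonzero flow. The eigenvalue problem for Oldroyd-B then contains terms of highest order which are nonlocal along the streamlines. Renardy \cite{Re05} discusses the difficulties of controlling such nonlinear constitutive laws. For uncontrolled periodic problems, Shvydkoy \cite{Sh} and Renardy \cite{Re10,Re10b} relate stability to the spectrum and to the growth of short waves along particle paths.

This paper contains three results. In them, $\Lambda$ is the exponential rate at which the steady flow stretches material lines (Definition \ref{def:Lambda}).
\begin{itemize}
\item If $U$ is smooth and $5\Lambda<\delta$, then local stabilization at rates below $\delta-4\Lambda$ is equivalent to a unique continuation property for finitely many eigenvalues (Theorem \ref{thm:criterion}).
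\item If in addition $U$ is real analytic, this property holds whenever almost every streamline meets $\omega$. In the plane, one patch suffices for a whole connected family of closed streamlines (Theorem \ref{thm:analytic}).
\item For smooth flows the property can fail. For all $\nu,\kappa,\delta>0$ there is a flow with $\Lambda=0$ for which no control supported outside a prescribed thin band achieves \eqref{goal}, even with $\gamma=0$ (Theorem \ref{thm:main}).
\end{itemize}
Thus every analytic planar flow without stagnation points can be stabilized from an arbitrarily small disc. For a smooth flow of the same kind, control on $99$ percent of the torus may be insufficient, although every particle spends $99$ percent of its time in the control region.

The positive result uses no Carleman estimate. We conjugate the linearized operator by diffeomorphisms that send streamlines to streamlines, and deduce that adjoint modes depend analytically on the displacement. This is a form of the parameter trick from parabolic regularity theory \cite{An,EPS}.

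The counterexample starts from a thin unstable shear layer crossed by a uniform stream. The velocity of its adjoint mode decays quickly away from the layer, while the stress is transported around the torus and decays slowly. We shape the layer so that this stress exerts only a pressure in the uniform stream. Two exponentially small corrugations of the streamlines then turn part of it into a force which cancels the tails of the velocity exactly.

Section 2 collects estimates for transport equations and the existence theory. Section 3 describes the spectrum of the linearized system. The stabilization criterion is proved in Section 4 and verified for analytic flows in Section 5. Section 6 contains the counterexample and does not use Sections 4 and 5. Section 7 applies the results to particular flows, and Section 8 lists what remains open.

\section{Preliminaries}

We first record some facts about transport by the steady flow, and then the solvability of \eqref{NL}. Throughout, $C$ denotes a constant that may change from line to line.

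\subsection{Some basic definitions and inequalities}

Let $\PP$ be the Leray projection. Let $X_k$ be the space of pairs $(v,\tau)\in H^k(\TT^d)$ with $\dv v=0$ and $\tau=\tau^T$, and let $\|\cdot\|_k$ be the $H^k$ norm. Spaces are complexified when spectra are discussed.

For any tensor field $Z$ we write $\Lie_UZ$ for its Lie derivative. The tensors $\Theta$ and $\tau$ have two upper indices. For a tensor $S$ with two lower indices,
\[
\Lie_US=U\cdot\nabla S+(\nabla U)^TS+S\nabla U .
\]
Differentiation adds a lower index, and $\nabla\Lie_UZ-\Lie_U\nabla Z$ contains no derivative of $Z$.

\begin{defi}\label{def:Lambda}
Let $U$ be a smooth divergence free field with flow $\Phi_t$. Its \emph{stretching exponent} is
\[
\Lambda=\limsup_{|t|\to\infty}\,|t|^{-1}\log\|\nabla\Phi_t\|_{L^\infty}.
\]
\end{defi}

\begin{lem}\label{lem:transport}
Let $\Lambda'>\Lambda$, and consider tensor fields with $j$ indices.
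\begin{itemize}
\item[(i)] There is a smooth Riemannian metric $G$ with the following property. Let $(\cdot,\cdot)_G$ be the $L^2(dx)$ product induced by $G$. If $v\in L^1_tW^{1,\infty}$ is divergence free and $Z\in C_tL^2$ satisfies
\[
\partial_tZ+\Lie_UZ+v\cdot\nabla Z+\delta Z=R\in L^1_tL^2,
\]
then
\[
\tfrac12\tfrac{d}{dt}\|Z\|_G^2+(\delta-j\Lambda')\|Z\|_G^2\le(R,Z)_G+C\|v\|_{L^\infty}\|Z\|_G^2 .
\]
\item[(ii)] For each integer $k\ge0$, the group $e^{-t\Lie_U}$ has norm at most $Ce^{(j+k)\Lambda'|t|}$ on $H^k$ and on $C^k$.
\end{itemize}
\end{lem}

\begin{proof}
Take $\Lambda<\Lambda''<\Lambda'$ and put $G=\int_{-T}^Te^{-2\Lambda''|t|}\nabla\Phi_t^T\nabla\Phi_t\,dt$. We have $\Lie_U(\nabla\Phi_t^T\nabla\Phi_t)=\partial_t(\nabla\Phi_t^T\nabla\Phi_t)$. Integration by parts in $t$ gives $\pm\Lie_UG\le2\Lambda''G+o(1)$ as $T\to\infty$. Since $G$ increases with $T$, we get $\pm\Lie_UG\le2\Lambda'G$ for large $T$. Multiplication by $Z$, after the usual Friedrichs mollification, gives (i).

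The same computation along particle paths gives (ii) for $k=0$. Differentiation and Duhamel's formula give the general case by induction.
\end{proof}

From now on we assume
\begin{equation}\label{sub}
5\Lambda<\delta .
\end{equation}
By Lemma \ref{lem:transport}(ii), $\delta+\Lie_U$ is an isomorphism from $\{\Theta\in C^3:U\cdot\nabla\Theta\in C^3\}$ onto $C^3$. The steady conformation tensor is
\[
\Theta_e=\delta\int_0^\infty e^{-\delta t}e^{-t\Lie_U}I\,dt\in C^3,
\]
and it is positive definite. Thus each such $U$ is a steady flow, for the force $f$ that \eqref{OB1} then defines.

\subsection{Existence of solutions}

The \emph{linearized system} is \eqref{NL} without the terms $v\cdot\nabla v$ and $\Lie_v\tau$.

\begin{lem}\label{lem:exist}
Let $h=Kz$, where $K:X_0\to H^2$ is linear and bounded. The linearized system defines a strongly continuous semigroup $e^{t\cA_K}$ on $X_k$ for $k=0,1,2$, and
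\begin{equation}\label{basic}
\sup_{[0,T]}\|z\|_k+\|v\|_{L^2(0,T;H^{k+1})}\le C_T\|z(0)\|_k .
\end{equation}
If $\|z(0)\|_2$ is small enough, depending on $T$, then \eqref{NL} has a unique solution $z\in C([0,T];X_2)$ with $v\in L^2(0,T;H^3)$. It satisfies \eqref{basic} for $k=0,2$, and
\begin{equation}\label{diff}
\sup_{[0,T]}\|z(t)-e^{t\cA_K}z(0)\|_0\le C_T\|z(0)\|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
This is the standard local theory; see Guillop\'e and Saut \cite{GS}. We recall the estimates on which the Friedrichs approximation rests.

In the $H^k$ energy identity, the terms $\dv\tau$ and $\Lie_v\Theta_e$ contribute at most $C\|v\|_{k+1}\|\tau\|_k$. So in the linear case
\[
\tfrac d{dt}\|z\|_k^2+\nu\|v\|_{k+1}^2\le C\|z\|_k^2 .
\]
For $k=0,2$ the quadratic terms add at most $C\|v\|_3\|z\|_k^2$, because $H^2\subset L^\infty\cap W^{1,4}$. This gives \eqref{basic} for small data. The $L^2$ estimate for a difference gives uniqueness. It also gives \eqref{diff}, since the quadratic terms are $O(\|z\|_2^2)$ in $L^2$.
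\end{proof}

\section{Spectral analysis of the linearized system}

The stress equation has no smoothing effect. We show that its high frequencies are nevertheless damped, and deduce that only finitely many modes need to be controlled.

\subsection{Decay of high frequencies}

\begin{lem}\label{lem:high}
Let $\gamma<\delta-4\Lambda$ and let $h=Kz$ be as in Lemma \ref{lem:exist}. There is $C_\gamma$ such that, for every $T>0$,
\begin{equation}\label{LY}
\|z(T)\|_k\le C_\gamma e^{-\gamma T}\|z(0)\|_k+C_T\|z(0)\|_0 .
\end{equation}
This holds with $k=1$ for the linearized system. It holds with $k=2$ for \eqref{NL} if $\|z(0)\|_2$ is small enough, depending on $T$.
\end{lem}

\begin{proof}
We treat both cases together. For $k=1$, put $u=U$ and omit all quadratic terms. For $k=2$, put $u=U+v$. Fix $\Lambda'>\Lambda$ with $\gamma<\delta-4\Lambda'$. Call a quantity \emph{negligible} if, for each $\epsilon>0$, it is at most
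\[
\epsilon\|z(0)\|_k+C_{T,\epsilon}\big(\|z(0)\|_0+(k-1)\|z(0)\|_k^2\big).
\]
By \eqref{basic} and interpolation, $\|\tau\|_{L^\infty H^{k-1}}$ and $\|v\|_{L^2H^k}$ are negligible. For $k=2$, so is $\int_0^T\|v\|_3\|\tau\|_2\,dt$.

\emph{The velocity.} We subtract from $v$ the part driven directly by the stress; a similar unknown is used in \cite{ER}. Put
\[
w=\dv\tau,\qquad a=\dv w,\qquad \tilde v=v-\tfrac\kappa\nu(1-\Delta)^{-1}\PP w .
\]
Then
\[
\partial_t\tilde v-\nu\Delta\tilde v=\PP\big(h-u\cdot\nabla v-v\cdot\nabla U\big)+\kappa(1-\Delta)^{-1}\PP\big(w-\nu^{-1}\dv\partial_t\tau\big).
\]
The stress equation bounds $\partial_t\tau$ in $L^2H^{k-1}$. So the right side has norm at most $C_T\|z(0)\|_k$ in $L^2H^k$. By the smoothing of the heat semigroup, the same bound holds for $\|\tilde v\|_{L^1H^{k+3/2}}$ and $\|v(T)\|_{k+1}$. Hence $\|\tilde v\|_{L^1H^{k+1}}$ and $\|v(T)\|_k$ are negligible.

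\emph{The double divergence.} For divergence free $u$ and symmetric $\tau$,
\[
\dv\Lie_u\tau=u\cdot\nabla w-w\cdot\nabla u-\tau_{jl}\partial_j\partial_lu .
\]
It follows that
\begin{align}
\partial_tw+\Lie_uw+\delta w&=(\Theta_e)_{jl}\partial_j\partial_lv+\tau_{jl}\partial_j\partial_lu-\Lie_v\dv\Theta_e,\label{weq}\\
\partial_ta+u\cdot\nabla a+\delta a&=\partial_i(\Theta_e)_{jl}\,\partial_j\partial_lv_i+\partial_i\tau_{jl}\,\partial_j\partial_lu_i-v\cdot\nabla\dv\dv\Theta_e .\notag
\end{align}
The last right side is negligible in $L^1H^{k-2}$. For $k=2$ we use the $L^2$ energy identity. For $k=1$ we use Lemma \ref{lem:transport}(ii) on $H^1$ and duality. In both cases,
\begin{equation}\label{aest}
\|a(t)\|_{k-2}\le Ce^{-(\delta-\Lambda')t}\|z(0)\|_k+\text{negligible}.
\end{equation}

\emph{The divergence.} Let $Z=\nabla^{k-1}w$, a tensor with $k$ indices, and let $Y=(1-\Delta)^{-1}Z$. Since $\PP w=w-\nabla\Delta^{-1}a$, equation \eqref{weq} gives
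\[
\partial_tZ+\Lie_UZ+(u-U)\cdot\nabla Z+\delta Z=\tfrac\kappa\nu(\Theta_e)_{jl}\partial_j\partial_lY+R,\qquad\|R\|_0\le C\|a\|_{k-2}+r(t).
\]
Here and below, $r$ is a function with negligible $L^1(0,T)$ norm. Two integrations by parts and the positivity of $\Theta_e$ yield
\begin{align*}
\big((\Theta_e)_{jl}\partial_j\partial_lY,(1-\Delta)Y\big)_G&\le-\big((\Theta_e)_{jl}\partial_j\partial_iY,\partial_l\partial_iY\big)_G+C\|Y\|_1\|Y\|_2\\
&\le C\|\tau\|_{k-1}\|Z\|_0 .
\end{align*}
By Lemma \ref{lem:transport}(i),
\begin{equation}\label{Zest}
\tfrac d{dt}\|Z\|_G+(\delta-2\Lambda')\|Z\|_G\le C\|a\|_{k-2}+r(t).
\end{equation}

\emph{The stress.} The tensor $\nabla^k\tau$ has at most four indices. Up to negligible terms, the source in its transport equation is bounded by $C\|\nabla^{k+1}v\|_0\le C\|Z\|_0+C\|\tilde v\|_{k+1}$. Therefore
\begin{equation}\label{tauest}
\tfrac d{dt}\|\nabla^k\tau\|_G+(\delta-4\Lambda')\|\nabla^k\tau\|_G\le C\|Z\|_G+r(t).
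\end{equation}
The constants $C$ in \eqref{aest}--\eqref{tauest} do not depend on $T$. Integrate these inequalities in turn. Then choose $\epsilon$ small and, if $k=2$, take $\|z(0)\|_2$ small. This gives \eqref{LY}.
\end{proof}

\subsection{Spectrum and adjoint modes}

Let $\cA$ be the generator on $X_1$ for $K=0$. By uniqueness for the linearized system, its domain consists of all $z\in X_1$ for which the distribution $\cA z$ lies in $X_1$.

Let $\Pi_N$ be the projection onto Fourier modes of length at most $N$. By \eqref{LY},
\[
\|e^{T\cA}(I-\Pi_N)\|\le C_\gamma e^{-\gamma T}+C_T/N .
\]
So the essential growth bound of the semigroup is at most $4\Lambda-\delta$. We apply the spectral theorem for quasi-compact semigroups \cite[Section V.3]{EN}. For each $\gamma<\delta-4\Lambda$, the spectrum in $\{\re\lambda\ge-\gamma\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. On the complementary spectral subspace, the growth bound is less than $-\gamma$. In particular, $\lambda-\cA$ is Fredholm for $\re\lambda>4\Lambda-\delta$.

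\begin{defi}
An \emph{adjoint mode} with eigenvalue $\lambda$ is a nonzero continuous linear functional $\ell$ on $X_1$ such that $\ell\circ e^{t\cA}=e^{\lambda t}\ell$. Its \emph{velocity} is the distribution $\varphi$ given by $\langle\varphi,g\rangle=\ell(\PP g,0)$. The mode is \emph{hidden from $\omega$} if $\varphi=0$ in $\omega$.
\end{defi}

We shall need a version of $\lambda-\cA$ that is a differential operator. Let $H^1_U$ be the Hilbert space of symmetric $\tau\in H^1$ with $U\cdot\nabla\tau\in H^1$. Put $\mathcal X=H^2\times H^1\times H^1_U$ and $\mathcal Y=L^2\times H^1\times H^1$, and define $P:\mathcal X\to\mathcal Y$ by
\[
P(v,q,\tau)=\begin{pmatrix}\lambda v+U\cdot\nabla v+v\cdot\nabla U-\nu\Delta v+\nabla q-\kappa\dv\tau\\ \dv v\\ (\lambda+\delta+\Lie_U)\tau+\Lie_v\Theta_e\end{pmatrix}.
\]

\begin{lem}\label{lem:P}
Let $\ell$ be an adjoint mode with $\re\lambda>4\Lambda-\delta$. Then the range of $P$ is closed and of finite codimension. There is $\tilde\ell\in\mathcal Y'$ such that $\tilde\ell\circ P=0$ and
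\[
\tilde\ell(f_1,0,f_3)=\ell(\PP f_1,f_3)\qquad\text{for }f_1,f_3\in H^1 .
\]
Moreover, $\varphi\in L^2$ and $\varphi\ne0$.
\end{lem}

\begin{proof}
Given $F=(f_1,f_2,f_3)\in\mathcal Y$, let $\bar f_2$ be the mean of $f_2$. Solve
\[
v_1-\nu\Delta v_1+\nabla q_1=f_1,\qquad\dv v_1=f_2-\bar f_2
\]
in $H^2\times H^1$. Then $F-P(v_1,q_1,0)=(f_1',\bar f_2,f_3')$ with $f_1',f_3'\in H^1$. Thus $\mathcal SF=(\PP f_1',f_3')$ defines a bounded map from $\mathcal Y$ to $X_1$.

By elliptic regularity, the domain of $\cA$ lies in $H^2\times H^1_U$. Hence $F$ is in the range of $P$ whenever $\bar f_2=0$ and $\mathcal SF$ is in the range of $\lambda-\cA$. So the range of $P$ has finite codimension, and is therefore closed.

If $F=P(v,q,\tau)$, then $\mathcal SF=(\lambda-\cA)(v-v_1,\tau)$. If $f_1\in H^1$ and $f_2=0$, then $\mathcal SF=(\PP f_1,f_3)-(\lambda-\cA)(v_1,0)$. Thus $\tilde\ell=\ell\circ\mathcal S$ has both properties, and $\varphi\in L^2$.

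Suppose that $\varphi=0$. Then $\tilde\ell P(0,0,\tau)=0$ reads $\ell(0,(\lambda+\delta+\Lie_U)\tau)=0$. By Lemma \ref{lem:transport}(ii), $\lambda+\delta+\Lie_U$ maps $H^1_U$ onto $H^1$. So $\ell=0$, a contradiction.
\end{proof}

\section{Internal stabilization using a finite dimensional feedback controller}

We consider real feedback laws of the form
\begin{equation}\label{feedback}
h=Kz=\sum_{j=1}^M(z,\psi_j)_{L^2}\,g_j,\qquad g_j\in C_c^\infty(\omega;\R^d),
\end{equation}
where the $\psi_j\in X_0$ are trigonometric polynomials. As in \cite{BT,DMM,BaTa}, the number of actuators is governed by the multiplicities of the eigenvalues.

\begin{thm}\label{thm:criterion}
Let $U$ be a smooth steady flow with $5\Lambda<\delta$, and let $0\le\gamma<\delta-4\Lambda$. The following are equivalent.
\begin{itemize}
\item[(i)] No adjoint mode with $\re\lambda\ge-\gamma$ is hidden from $\omega$.
\item[(ii)] There are a feedback \eqref{feedback} and constants $\gamma'>\gamma$ and $C,r>0$ such that, whenever $\|z(0)\|_2\le r$, the solution of \eqref{NL} is global and
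\[
\|z(t)\|_2\le Ce^{-\gamma't}\|z(0)\|_2,\qquad t\ge0 .
\]
\end{itemize}
When they hold, $M$ can be taken to be the largest geometric multiplicity of an eigenvalue of $\cA$ with $\re\lambda\ge-\gamma$, or $0$ if there is none.
\end{thm}

\begin{proof}
Assume (ii). Apply it to the data $\epsilon z_0$, with $z_0\in X_2$, and let $\epsilon\to0$. By \eqref{diff}, $\|e^{t\cA_K}z_0\|_2\le Ce^{-\gamma't}\|z_0\|_2$. A hidden mode satisfies $\ell(e^{t\cA_K}z_0)=e^{\lambda t}\ell(z_0)$. If $\re\lambda\ge-\gamma$, it must vanish on the dense subspace $X_2$. This proves (i).

Assume (i). For an eigenvalue with $\re\lambda\ge-\gamma$, let $\varphi_1,\dots,\varphi_m$ be the velocities of a basis of adjoint modes. They are linearly independent on $\omega$. Hence $\det(\langle\varphi_i,g_j\rangle)_{i,j\le m}$ is a nonzero polynomial function of the real test fields $g_1,\dots,g_M$. Choose these fields so that none of the finitely many determinants vanishes.

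The projection of the linearized system onto the spectral subspace of these eigenvalues then satisfies the Hautus rank condition. By the pole shifting theorem \cite{So}, a real feedback moves its spectrum into $\{\re\lambda<-\gamma\}$. The full closed loop is triangular, so its growth bound on $X_1$ is less than $-\gamma$. This persists under small bounded perturbations. We may therefore replace the feedback functionals by trigonometric polynomials. We obtain $K$ of the form \eqref{feedback} and $\gamma_1\in(\gamma,\delta-4\Lambda)$ with
\[
\|e^{t\cA_K}z_0\|_1\le Ce^{-\gamma_1t}\|z_0\|_1 .
\]

The term $v\cdot\nabla\tau$ loses a derivative, so the passage to \eqref{NL} requires Lemma \ref{lem:high}. Use that lemma with a rate larger than $\gamma_1$, and fix $T$ so that the first coefficient in \eqref{LY} is at most $\theta=e^{-\gamma_1T}$. Write $z_j=z(jT)$. For any $N$, for $j<N$ and for sufficiently small data, \eqref{LY} and \eqref{diff} give
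\[
\|z_{j+1}\|_2\le\theta\|z_j\|_2+C_T\|z_j\|_0,\qquad\|z_j\|_0\le C\theta^j\|z_0\|_2+C_N\|z_0\|_2^2 .
\]
Hence
\[
\|z_N\|_2\le C'N\theta^N\|z_0\|_2+C'_N\|z_0\|_2^2,
\]
with $C'$ independent of $N$. Fix $\gamma'\in(\gamma,\gamma_1)$. Choose $N$ large and then $r$ small, so that $\|z_N\|_2\le e^{-\gamma'NT}\|z_0\|_2$ for $\|z_0\|_2\le r$. Iteration and \eqref{basic} give (ii).
\end{proof}

By Lemma \ref{lem:P}, condition (i) always holds for $\omega=\TT^d$. Under \eqref{sub}, only the location of the actuators can therefore obstruct stabilization.

\section{Internal stabilization of analytic flows}

In this section $U$ is real analytic. A \emph{streamline} is a full orbit of $\Phi_t$. It is \emph{closed} if it is periodic and not a point.

Let $d=2$, and take a short segment transversal to a closed streamline. The return map preserves the flux through the segment, so it is the identity. The return time is analytic. A neighbourhood of the streamline therefore has analytic coordinates $(s,\theta)\in(-1,1)\times\R/\mathbb Z$ in which
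\begin{equation}\label{angle}
U=\Omega(s)\partial_\theta,\qquad\Omega>0 .
\end{equation}
In particular, the union of the closed streamlines is open. We call its connected components \emph{vortex cells}.

\begin{lem}\label{lem:param}
Let $\Psi_a$, for small real $a$, be smooth diffeomorphisms of $\TT^d$ with $\Psi_0=\mathrm{id}$. Let $T_ag=g\circ\Psi_a$, acting componentwise. Suppose that
\[
T_a(U\cdot\nabla)T_a^{-1}=b_a\,U\cdot\nabla
\]
for scalar functions $b_a$ with $b_0=1$, and that $a\mapsto(\Psi_a,b_a)$ is analytic with values in $C^5$. Let $\varphi$ be the velocity of an adjoint mode with $\re\lambda>4\Lambda-\delta$. Then, for every $g\in L^2$, the function $a\mapsto\langle\varphi,g\circ\Psi_a^{-1}\rangle$ is analytic near $0$.
\end{lem}

\begin{proof}
If $e$ is a real analytic function, then $a\mapsto T_ae$ is analytic with values in $C^5$. The tensor $\Theta^a=T_a\Theta_e$ solves
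\[
b_aU\cdot\nabla\Theta^a-(T_a\nabla U)\Theta^a-\Theta^a(T_a\nabla U)^T+\delta\Theta^a=\delta I .
\]
The left side is an analytic family of bounded operators from $\{\Theta\in C^3:U\cdot\nabla\Theta\in C^3\}$ to $C^3$, invertible at $a=0$. So $a\mapsto\Theta^a$ is analytic with values in $C^3$.

The hypothesis on $b_a$ makes $T_a$ an isomorphism of $H^1_U$, and hence of $\mathcal X$. It is also an isomorphism of $\mathcal Y$. In $P_a=T_aPT_a^{-1}$, the transport term for the stress is $b_aU\cdot\nabla\tau$, and all coefficients are analytic in $a$. Thus $P_a:\mathcal X\to\mathcal Y$ is analytic in operator norm.

By Lemma \ref{lem:P}, there are trigonometric polynomials $e_1,\dots,e_m$ that span $\mathcal Y$ together with the range of $P$. The analytic family
\[
\mathcal X\times\CC^m\ni(\xi,c)\longmapsto P_a\xi+\sum_jc_jT_ae_j\in\mathcal Y
\]
is onto at $a=0$, so it has an analytic right inverse near $0$. We can therefore write $(g,0,0)=P_a\xi(a)+\sum c_j(a)T_ae_j$ with analytic $c_j$. Apply $\tilde\ell\circ T_a^{-1}$. Since $\tilde\ell\circ P=0$, we obtain
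\[
\langle\varphi,g\circ\Psi_a^{-1}\rangle=\sum_jc_j(a)\,\tilde\ell(e_j).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:analytic}
Let $U$ be a real analytic steady flow on $\TT^d$ with $5\Lambda<\delta$. Suppose that almost every point lies on a streamline that meets $\omega$ or, when $d=2$, in a vortex cell that meets $\omega$. Then, for every $\gamma\in(0,\delta-4\Lambda)$, there is a feedback \eqref{feedback} such that all solutions of \eqref{NL} with small data in $X_2$ are global and satisfy \eqref{goal}.
\end{thm}

\begin{proof}
Suppose that an adjoint mode with $\re\lambda>4\Lambda-\delta$ is hidden from $\omega$. Let $O\supset\omega$ be the largest open set on which $\varphi=0$.

Apply Lemma \ref{lem:param} with $\Psi_a=\Phi_a$ and $b_a=1$. By the group property, $a\mapsto\langle\varphi,g\circ\Phi_{-a}\rangle$ is analytic on all of $\R$. If $g\in C_c^\infty(O)$, this function vanishes near $0$, and hence everywhere. So $O$ is invariant under the flow.

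Now let $d=2$, and use the coordinates \eqref{angle}. Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and put
\[
\Psi_a(s,\theta)=(s+a\chi(s),\theta),\qquad b_a=\Omega(s+a\chi(s))/\Omega(s).
\]
Extend $\Psi_a$ by the identity and $b_a$ by $1$. By Lemma \ref{lem:param}, $\langle\varphi,g(s-a,\theta)\rangle$ is analytic in $a$ as long as the support of the translated test function stays in $\{|s|<\frac12\}$.

If $O$ meets this annulus, then by invariance it contains a thinner annulus. Translating test functions from there shows that $O$ contains $\{|s|<\frac12\}$. Thus $O$ is both open and closed in each vortex cell, and contains every cell that it meets.

By hypothesis, $O$ has full measure. This contradicts Lemma \ref{lem:P}, by which $\varphi$ is a nonzero $L^2$ function. Theorem \ref{thm:criterion} completes the proof.
\end{proof}

\section{Failure of internal stabilization for smooth flows}

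We now show that Theorem \ref{thm:analytic} is false for $C^\infty$ flows.

\begin{thm}[Main Theorem]\label{thm:main}
Let $d\in\{2,3\}$, $\nu,\kappa,\delta>0$ and $0<\eta<1$. Let $\omega$ be the complement of the band $\{|x_2|\le\eta\}$ in $\TT^d$. There is a smooth steady flow
\[
U=U_1(x_2)e_1+U_2e_2,\qquad U_2\ne0\text{ constant},\qquad U_1=0\text{ in }\omega,
\]
with $\Lambda=0$ and the following properties.
\begin{itemize}
\item[(i)] It has a smooth adjoint mode with $\re\lambda>0$ which is hidden from $\omega$.
\item[(ii)] There are a smooth divergence free field $v_0$ and $c>0$ for which the following holds. Let $\epsilon>0$, let $h\in L^1_{\rm loc}([0,\infty);L^2)$ vanish outside $\omega$, and let $z\in C([0,\infty);X_1)$ solve \eqref{NL} with $z(0)=(\epsilon v_0,0)$. Then
\[
\sup_{t\ge0}\|z(t)\|_1\ge c\sqrt\epsilon .
\]
\end{itemize}
In particular, no choice of controls in $\omega$, in open or closed loop, gives \eqref{goal} for all small data, even with $\gamma=0$.
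\end{thm}

For flows of this form, $\nabla\Phi_t$ grows at most linearly, so $\Lambda=0$. The proof occupies the rest of the section.

\subsection{Reduction to ordinary differential equations}

Let $\mathbb D\varphi$ be the symmetric part of $\nabla\varphi$. Suppose that a smooth divergence free field $\varphi\ne0$ and a smooth symmetric tensor $S$ with lower indices satisfy
\begin{equation}\label{adjoint}
\lambda\varphi-\nu\Delta\varphi-2(\mathbb D\varphi)U+\nabla\pi=\kappa\mathcal F,\qquad(\lambda+\delta-\Lie_U)S=\mathbb D\varphi,
\end{equation}
where
\[
\mathcal F_k=S_{ij}\partial_k(\Theta_e)_{ij}+2\partial_i\big((\Theta_e)_{ij}S_{jk}\big).
\]
We have $\int\mathcal F\cdot v=\int S:\Lie_v\Theta_e$. Integration by parts then shows that
\begin{equation}\label{ell}
\ell(v,\tau)=\int v\cdot\varphi-\kappa\int\tau:S
\end{equation}
is an adjoint mode with velocity $\varphi$. The identity for $\mathcal F$ also shows that its formula is unchanged by volume preserving changes of variables, with $\mathcal F$ transforming as a one-form. A planar solution of \eqref{adjoint}, completed by zero components, is a solution for $d=3$. So we take $d=2$.

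Let $n$ be a large integer. We use the variables $(x,y)=(nx_1,nx_2)$, and measure time in units of $(\nu n^2)^{-1}$ and velocity in units of $\nu n$. The period becomes $2\pi n$, the band becomes $|y|\le L=\eta n$, and $(\nu,\kappa,\delta)$ becomes $(1,\kappa_n,\delta_n)$, where
\[
\kappa_n=\frac{\kappa}{\nu^2n^2},\qquad\delta_n=\frac{\delta}{\nu n^2}.
\]
Constants $V>0$ and $\sigma\in\CC$ with $\re\sigma>0$ will be chosen independently of $n$. We put
\[
\lambda=V\sigma-\delta_n,\qquad\eps=\delta_n/V .
\]
Then $\re\lambda>0$ for large $n$. For a real $W\in C_c^\infty(-L,L)$, define
\[
w=W'-\eps W,\qquad m=-Vw,\qquad U=(m(y),-V),\qquad X(y)=\int_{-\infty}^yw,\qquad F=\begin{pmatrix}1&w\\0&1\end{pmatrix}.
\]

The substitution $x=\xi+X(y)$ preserves area, has Jacobian matrix $F$, and turns $U$ into $-V\partial_y$. The steady equation for $B=F^{-1}\Theta_eF^{-T}$ is $B'=\eps(B-F^{-1}F^{-T})$. Its periodic solution is
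\begin{equation}\label{B}
B=\begin{pmatrix}1+b&\eps W\\ \eps W&1\end{pmatrix},\qquad b'=\eps(b-w^2),\qquad0\le b\le\max w^2 .
\end{equation}
We look for $\varphi=e^{ix}(-\phi'(y),i\phi(y))$ and $F^TSF=e^{i\xi}\Sigma(y)$. Then $\mathbb D\varphi=e^{ix}E$, where
\[
E_{11}=-E_{22}=-i\phi',\qquad E_{12}=-\tfrac12(\phi''+\phi).
\]
The first equation of \eqref{adjoint} is equivalent to its curl, since the Fourier mode in $x$ is nonzero. Thus \eqref{adjoint} becomes
\begin{equation}\label{ODE}
\cN\phi+\kappa_ne^{-iX}\cG[\Sigma]=0,\qquad(e^{\sigma y}\Sigma)'=J:=V^{-1}e^{\sigma y+iX}F^TEF,
\end{equation}
with
\begin{align*}
\cN\phi&=(\partial_y^2-V\partial_y-1-\lambda)(\phi''-\phi)+2i(m\phi')'-im(\phi''+\phi),\\
\cG[\Sigma]&=i\,\Sigma:B'-2(B\Sigma)_{12}+2i\big((B\Sigma)_{22}-(B\Sigma)_{11}\big)'-2(B\Sigma)_{21}'' .
\end{align*}

The construction rests on the symmetric matrix $\Sigma^\eps$ with entries
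\[
\Sigma^\eps_{11}=1,\qquad\Sigma^\eps_{12}=i\Big(\sigma-\frac\eps2\Big),\qquad\Sigma^\eps_{22}=-\sigma^2+\frac\eps2\Big(\sigma+\frac1\sigma\Big).
\]
Insert $\Sigma=e^{-\sigma y}\Sigma^\eps$ in $\cG$. The identity part of $B$ contributes $0$. The entry $b$ contributes $-i(b'-\eps b)e^{-\sigma y}=i\eps w^2e^{-\sigma y}$. The off-diagonal entries contribute $2\eps\big(iW'\Sigma_{12}-W\Sigma_{22}-(W\Sigma_{11})''\big)$. Altogether,
\begin{equation}\label{silent}
\cG[e^{-\sigma y}\Sigma^\eps]=-2\eps(e^{-\sigma y}W')'+\eps e^{-\sigma y}\big(iw^2+\eps W'-\eps(\sigma+\sigma^{-1})W\big).
\end{equation}
So the pair $\phi=0$, $\Sigma=e^{-\sigma y}\Sigma^\eps$ solves \eqref{ODE} on every interval where $W=0$. We shall find a periodic solution which is a multiple of this pair throughout the control region.

\subsection{Construction of the shear layer}

In this subsection we work on the whole line with the limiting problem
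\[
\kappa_n=\eps=0,\qquad\lambda=V\sigma,\qquad X=W .
\]
The starting point is the neutral mode of a viscous vortex sheet \cite{TG,Dr}. Put $\alpha=4\sqrt3$ and $\mu=2-i\sqrt3$, so that $\mu^2=1-i\alpha$. Define
\[
\phi_*(y)=(\sqrt3+i)e^{-y}-ie^{-\mu y}\quad(y\ge0),\qquad\phi_*(-y)=\overline{\phi_*(y)} .
\]
The equation $\cN\phi=f$ is a first order system for
\begin{equation}\label{jet}
(\phi,\ \phi',\ \phi'',\ \phi'''+2im\phi'),
\end{equation}
whose coefficients are affine in $m$ and contain no derivative of $m$. Take $m=\alpha\sgn y$ and $V=\lambda=0$. Then $\phi_*$ solves $\cN\phi_*=0$ on both half lines, and \eqref{jet} tends to $(\sqrt3,i,-3\sqrt3,-11i)$ from both sides of $0$. So $\phi_*$ is a solution on $\R$.

Let $H^k_\beta$ be the space of functions with $e^{\beta|y|}\partial_y^j\phi\in L^2$ for $j\le k$. Suppose that $|m|\le\alpha$ and $|m'|\le1$ on one of the half lines $\pm y>5$, and that $|\lambda|\le3V$. For $\phi\in H_0^2$ on that half line,
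\begin{equation}\label{coercive}
\re\int\cN\phi\,\bar\phi\ge\|\phi''\|_0^2+2\|\phi'\|_0^2+\|\phi\|_0^2-\|\phi'\|_0\|\phi\|_0-CV\|\phi\|_2^2 .
\end{equation}
Conjugation by $e^{\beta|y|}$ changes the form by $O(\beta)\|\phi\|_2^2$. We can therefore fix $\beta\in(0,\frac14)$ so that the Lax--Milgram lemma applies for all small $V$. Thus the problem $\cN\phi=f\in H^0_\beta$, with $\phi$ and $\phi'$ given at the end point, has a unique solution in $H^4_\beta$, with uniform bounds. We now fix
\[
\sigma=\frac{\beta\eta}{4\pi}+i .
\]

Let $\vartheta$ be smooth and odd, with $|\vartheta|\le1$ and $\vartheta=1$ on $[1,\infty)$. Let $\chi\in C_c^\infty(\R;[0,1])$ be even and equal to $1$ on $[-1,1]$. Put
\[
m^V(y)=\alpha\,\vartheta(y/V)\chi(Vy).
\]
Choose $g_1,\dots,g_4\in C_c^\infty((4,5);\CC)$ dual to $e^y,e^{-y},e^{\mu y},e^{-\mu y}$ for the pairing $\int g\psi$. For smooth $m$ equal to $m^V$ outside $(1,4)$, consider the following problem for $(\phi,\cE)\in H^4_\beta(\R)\times\CC^4$:
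\begin{equation}\label{border}
\cN\phi=f+\sum_{j=1}^4\cE_jg_j,\qquad(\phi,\phi')(\pm5)\text{ given}.
\end{equation}
For small $V$ it is uniquely solvable, and its solution operator is bounded and depends continuously on $m\in C^1$. Indeed, one first solves on the two half lines. One then solves the initial value problem from $-5$, and chooses $\cE$ to match \eqref{jet} at $5$. The last step is a $4\times4$ system depending only on $V$, and it is invertible at $V=0$ by the choice of the $g_j$.

The \emph{basic solution} is the solution of \eqref{border} with $f=0$ and with the values of $(\phi_*,\phi_*')$ at $\pm5$. For it we put
\[
\cJ=\int_\R J\,dy,\qquad\cD=\cJ-\cJ_{11}\Sigma^0 .
\]
The integral converges because $\re\sigma<\beta$, and $\cD_{11}=0$. The equation $\cE=0$ says that $\phi$ is a Newtonian eigenfunction. The equation $\cD=0$ says that the stress leaving the layer is a multiple of $e^{-\sigma y}\Sigma^0$. The next lemma lets us achieve both in a way that survives perturbation.

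\begin{lem}\label{lem:core}
Let $\mathcal K$ be the set of $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in\CC^4\times\CC\times\CC$ with all $|\zeta_j|\le1$. For every sufficiently small $V>0$ there are constants $c_1,c_2,c_3\ne0$ and real functions $W_\zeta\in C_c^\infty(\R)$, $\zeta\in\mathcal K$, with the following properties. The $W_\zeta$ are supported in a common compact set and depend continuously on $\zeta$ in every $C^k$. The profile $m=-VW_\zeta'$ equals $m^V$ outside $(1,4)$. Its basic solution satisfies $\cJ_{11}\ne0$ and
\[
|c_1\cE-\zeta_1|\le\tfrac12,\qquad|c_2\cD_{12}-\zeta_2|\le\tfrac12,\qquad|c_3\cD_{22}-\zeta_3|\le\tfrac12 .
\]
\end{lem}

\begin{proof}
We use the intervals $(1,2)$, $(2,3)$ and $(3,4)$ to adjust $\cE$, $\cD_{12}$ and $\cD_{22}$ respectively. The definition of $J$, with one integration by parts in the second formula, gives
\begin{align}
iV\cJ_{11}&=\int e^{\sigma y+iW}\phi',\qquad2V\cD_{12}=\int e^{\sigma y+iW}(\phi''-\phi),\label{J1}\\
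V\cJ_{22}&=\int e^{\sigma y+iW}\big(E_{22}+2W'E_{12}+W'^2E_{11}\big).\label{J2}
\end{align}

\emph{Step 1.} Let $V=0$ and $m=\alpha\sgn y+\dot m$, where $\dot m\in C_c^\infty(1,2)$ is real with mean zero. The basic solution is still defined, through \eqref{jet}. For $\dot m=0$ it is $(\phi_*,0)$. The first variation of $\phi$ is supported in $[1,5]$. Testing its equation against $\psi=e^{\pm y},e^{\pm\mu y}$ shows that the first variation of $\cE$ has the components
\[
-i\int\dot m\,Q(\psi),\qquad Q(\psi)=2\phi_*'\psi'+(\phi_*''+\phi_*)\psi .
\]
We claim that this real linear map is onto $\CC^4$. Otherwise there is a nonzero $\psi=\sum_pk_pe^{py}$, with $p\in\{\pm1,\pm\mu\}$, for which $\im Q(\psi)$ is constant on $(1,2)$. Now
\[
Q(e^{py})=2(\sqrt3+i)(1-p)e^{(p-1)y}-i(\mu^2+1-2\mu p)e^{(p-\mu)y}.
\]
The nonreal exponents in $Q(\psi)$ are $-2\mu$, $-1-\mu$, $1-\mu$ and $\mu-1$. Their real parts are distinct, so their coefficients must all vanish. In this order they give $k_{-\mu}=0$, $k_{-1}=0$, $k_1=0$ and $k_\mu=0$. This proves the claim.

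Let $\zeta_1\mapsto\dot m_{\zeta_1}$ be a real linear right inverse. For small $r>0$, the profile $\alpha\sgn y+r\dot m_{\zeta_1}$ gives
\begin{equation}\label{step1}
\cE=r\zeta_1+O(r^2),\qquad\phi=\phi_*+O(r)\text{ in }C^2[-5,5].
\end{equation}

\emph{Step 2.} The functions $e^{\sigma y}\phi_*'$ and $e^{\sigma y}(\phi_*''-\phi_*)$ are linearly independent on $(2,3)$. Choose $a_0,a_1\in C_c^\infty((2,3);\CC)$ dual to them. Choose a real $a_2\in C_c^\infty(3,4)$ with
\[
c_0=-i\int a_2^2e^{\sigma y}\phi_*'\ne0 .
\]
For $V>0$ define
\begin{align*}
W^0&=-V^{-1}\int_{-\infty}^y(m^V+r\dot m_{\zeta_1}),\\
W^1&=W^0+2r\im\big((a_0+\zeta_2a_1)e^{-iW^0}\big),\\
\varrho&=a_2\big(3+2\re(\zeta_3e^{-iW^0})\big)^{1/2}.
\end{align*}
These functions are smooth and compactly supported, because $m^V$ is odd and $\dot m_{\zeta_1}$ has mean zero.

Let $V\to0$ with $r$ small and fixed. The limits below hold along every convergent sequence of parameters $\zeta$, and hence uniformly on $\mathcal K$. The profiles $-V(W^1)'$ are bounded and converge weakly-$*$ to $\alpha\sgn y+r\dot m_{\zeta_1}$. On $|y|>5$ we have $\cN\phi_*\to0$ in $H^0_\beta$, so the basic solutions converge there to $\phi_*$ in $H^4_\beta$. On $[-5,5]$, apply the Arzel\`a--Ascoli theorem to the system for \eqref{jet}. It shows that $(\phi,\cE)$ converges in $C^2\times\CC^4$ to the pair in \eqref{step1}.

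The limiting profile stays away from zero. So $e^{ijW^0}$ tends weakly-$*$ to $0$ in $L^\infty(\R)$ for each integer $j\ne0$. Moreover,
\[
\frac1{2\pi}\int_0^{2\pi}\exp\big(it+2i\im(ae^{-it})\big)\,dt=a+O(|a|^2).
\]
It follows that $e^{iW^1}$ tends weakly-$*$ to a function supported in $(2,3)$ and equal to $r(a_0+\zeta_2a_1)+O(r^2)$. Also, $\varrho^2e^{iW^1}$ tends weakly-$*$ to $\zeta_3a_2^2$. Put
\[
\mathcal B=\int\varrho^2e^{\sigma y+iW^1}E_{11}.
\]
By \eqref{J1} and \eqref{step1},
\[
\Big(\frac{iV\cJ_{11}}r,\ \frac\cE r,\ \frac{2V\cD_{12}}r,\ \frac{\mathcal B}{c_0}\Big)\longrightarrow(1,\zeta_1,\zeta_2,\zeta_3)+O(r).
\]
Fix $r$ small, and then $V$ small, so that each of the four errors is at most $\frac14$.

\emph{Step 3.} For $R,N>0$, let
\[
W_\zeta=W^1+N^{-1}\sqrt{2R}\,\varrho\sin Ny .
\]
As $N\to\infty$, $W_\zeta$ tends to $W^1$ uniformly. The functions $W_\zeta'$ and $W_\zeta'^2$ tend weakly-$*$ to $(W^1)'$ and $(W^1)'^2+R\varrho^2$. As before, the basic solutions converge in $C^2[-5,5]$, and they do not change outside this interval.

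By \eqref{J1} and \eqref{J2}, the quantities $\cE$, $\cJ_{11}$ and $\cD_{12}$ tend to their values for $W^1$. The quantity $V\cD_{22}$ tends to its value for $W^1$ plus $R\mathcal B$. Choose $R$ so large that $|V\cD_{22}|\le R|c_0|/8$ for $W^1$ and all $\zeta\in\mathcal K$. Then choose $N$ large. The lemma follows with $c_1=1/r$, $c_2=2V/r$ and $c_3=V/(Rc_0)$.
\end{proof}

\subsection{Cancellation of the velocity outside the band}

For $m=0$ and $\lambda=V\sigma$, the characteristic polynomial of $\cN$ is
\[
(p^2-1)(p^2-Vp-1-V\sigma).
\]
For small $V>0$ it has four simple roots, two near $1$ and two near $-1$. Fix $V$ so that each root is within $\frac12$ of $1$ or $-1$, and so that Lemma \ref{lem:core} applies. Let $\Gamma$ be the decaying fundamental solution of this operator. Put $I_+=(-1,0)$ and $I_-=(0,1)$. For real $k\in C_c^\infty(I_\pm)$, define
\[
\mathcal R_\pm k=(\psi(0),\psi'(0)),\qquad\psi=\Gamma*(e^{-\sigma y}k')'.
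\]

\begin{lem}\label{lem:cloak}
The real linear maps $\mathcal R_\pm$ are onto $\CC^2$.
\end{lem}

\begin{proof}
For $\pm y\ge0$, the function $\psi$ is a combination of the two exponentials $e^{py}$ with $\pm\re p<0$. Its coefficients are nonzero multiples of
\[
\int e^{-py}(e^{-\sigma y}k')'=p(p+\sigma)\int e^{-(p+\sigma)y}k .
\]
The two numbers $p+\sigma$ are distinct and have positive imaginary parts. So the real and imaginary parts of the two functions $e^{-(p+\sigma)y}$ are linearly independent. Hence both coefficients can be prescribed, and so can $\psi(0)$ and $\psi'(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We return to finite $n$. Constants may depend on everything fixed so far, but not on $n$ or on the parameters $\zeta,\zeta_\pm$.

\emph{Step 1: the flow.} For $\zeta_\pm\in\CC^2$ with $|\zeta_\pm|\le1$, choose $k_\pm$ depending real linearly on $\zeta_\pm$, with $\mathcal R_\pm k_\pm=\zeta_\pm$. Put
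\[
q_+=e^{-\sigma L},\qquad q_-=e^{-\sigma(2\pi n-L)},\qquad t_\pm=\frac{e^{-\beta L}}{2n\kappa_n\eps|q_\pm|},
\]
and
\[
W=W_\zeta+t_+k_+(y-L)+t_-k_-(y+L).
\]
For large $n$ we have $W\in C_c^\infty(-L,L)$. Since $2\pi n\re\sigma=\beta L/2$, the amplitudes satisfy $t_\pm\le Cn^3e^{-\beta L/2}$. By \eqref{B}, the matrix $B$ is bounded in $C^2$. Also, $X=W_\zeta+O(n^{-2})$.

\emph{Step 2: an auxiliary linear problem.} For $\phi\in H^4_\beta(\R)$, define $J$ by \eqref{ODE} and put
\[
\cJ=\int_{-L}^LJ,\qquad\cD=\cJ-\cJ_{11}\Sigma^\eps,\qquad\rho=e^{-2\pi n\sigma-iX(L)},\qquad A_+=\frac{\cJ_{11}}{1-\rho},\qquad A_-=\rho A_+ .
\]
Define $\Sigma$ on $[-L,L]$ by
\begin{equation}\label{Sigma}
e^{\sigma y}\Sigma=A_-\Sigma^\eps+\int_{-L}^yJ-\tfrac12(1+\vartheta(y))\cD .
\end{equation}
All of $\cJ,\cD,A_\pm,\Sigma$ are linear in $\phi$. The last term in \eqref{Sigma} ensures that
\begin{equation}\label{Sigmapm}
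\Sigma=A_\pm e^{-\sigma y}\Sigma^\eps+e^{-\sigma y}\int_{\pm L}^yJ\qquad\text{for }1\le\pm y\le L .
\end{equation}
We shall solve
\begin{equation}\label{aux}
\mathcal M\phi:=\cN\phi+\kappa_n\mathbf 1_{[-L,L]}e^{-iX}\cG[\Sigma]=\sum_j\cE_jg_j,\qquad(\phi,\phi')(\pm5)=(\phi_*,\phi_*')(\pm5).
\end{equation}

Let $\cN^\zeta$ be the operator $\cN$ with $m=-VW_\zeta'$ and $\lambda=V\sigma$. Put
\[
f_\pm(y)=e^{-\beta L}\frac{q_\pm}{|q_\pm|}\,(e^{-\sigma\cdot}k_\pm')'(y\mp L).
\]
These functions are bounded in $H^0_\beta$. We claim that
\begin{equation}\label{expand}
\big\|\mathcal M\phi-\cN^\zeta\phi+n^{-1}\cJ_{11}(f_++f_-)\big\|_{H^0_\beta}\le Cn^{-2}\|\phi\|_{H^4_\beta}.
\end{equation}
First, $\cN-\cN^\zeta$ has norm $O(n^{-2})$. Next, $|\cJ|\le C\|\phi\|_{H^4_\beta}$, and the same bound holds for $\Sigma$ in $H^2$ of any fixed interval. The integral term in \eqref{Sigmapm} obeys this bound in $H^2_\beta$, by Young's inequality with the kernel $e^{-(\beta-\re\sigma)|y|}$. Since $\kappa_n=O(n^{-2})$, all these contributions are admissible errors.

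There remains the first term of \eqref{Sigmapm}, outside a fixed interval containing the supports of the $W_\zeta$. By \eqref{silent}, it contributes only on the two corrugations. There $X=O(n^{-2})$ and $t_\pm=O(n^{-2})$. By the choice of $t_\pm$, its contribution is $-n^{-1}\cJ_{11}f_\pm$, with an error $O(n^{-3})|\cJ_{11}|$ in $H^0_\beta$. This proves \eqref{expand}.

The solution operators of \eqref{border} for $\cN^\zeta$ are uniformly bounded, since $\mathcal K$ is compact. So for large $n$ a Neumann series solves \eqref{aux}, continuously in $(\zeta,\zeta_+,\zeta_-)$. Mark the quantities from Lemma \ref{lem:core} by a superscript $\zeta$. Then
\begin{equation}\label{approx}
(\cE,\cJ,\cD)=(\cE^\zeta,\cJ^\zeta,\cD^\zeta)+O(n^{-1}),\qquad\phi=\phi^\zeta+n^{-1}\cJ^\zeta_{11}\psi+O(n^{-2})\ \text{ in }H^4_\beta .
\end{equation}
Here $\psi$ solves \eqref{border} for $\cN^\zeta$, with $f=f_++f_-$ and zero data at $\pm5$.

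\emph{Step 3: choice of the parameters.} Outside a fixed interval, $\phi^\zeta$ is a combination of decaying exponentials. Hence $(\phi^\zeta,(\phi^\zeta)')(\pm L)=O(e^{-L/2})$.

On every fixed interval, $\Gamma*f_\pm$ and its derivatives are exponentially small in $n$. So on the half line $\pm y>5$, this function solves the same problem as $\psi$, up to exponentially small errors. The half line estimate shows that $\psi-\Gamma*f_\pm$ is exponentially small there in $H^4_\beta$. By \eqref{approx} and the definition of $k_\pm$,
\[
\Xi_\pm:=\frac{ne^{\beta L}|q_\pm|}{\cJ_{11}^\zeta\,q_\pm}\,(\phi,\phi')(\pm L)=\zeta_\pm+O(n^{-1}).
\]
Fix a large $n$ and consider the continuous map
\[
\Xi(\zeta,\zeta_+,\zeta_-)=(c_1\cE,\ c_2\cD_{12},\ c_3\cD_{22},\ \Xi_+,\ \Xi_-).
\]
By Lemma \ref{lem:core} and \eqref{approx}, $\mathrm{id}-\Xi$ maps the product of the five closed unit balls into itself. Brouwer's fixed point theorem gives parameters for which $\Xi=0$.

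\emph{Step 4: the hidden mode.} For these parameters $\cE=0$ and $\cD=0$, so $(\phi,\Sigma)$ solves \eqref{ODE} on $(-L,L)$. For $|y|>L$ we have $\cN\phi=0$, with $\phi=\phi'=0$ at $\pm L$. Hence $\phi=0$ there, by \eqref{coercive}. Thus $\phi\in H^4(\R)$ is supported in $[-L,L]$. It is nonzero because of its values at $\pm5$.

Extend $\Sigma$ by $A_+e^{-\sigma y}\Sigma^\eps$ to $L\le y\le2\pi n-L$. By \eqref{Sigmapm} and \eqref{silent}, the system \eqref{ODE} holds over the whole period. The relation $A_-=\rho A_+$ says that $e^{-iX}\Sigma$ has the same value at $-L$ and at $2\pi n-L$. So $S=e^{ix-iX}F^{-T}\Sigma F^{-1}$ is periodic.

By \eqref{ODE}, $\phi\in H^j$ implies $\Sigma\in H^{j-1}$, and then $\phi\in H^{j+1}$. Hence $(\varphi,S)$ is a smooth periodic solution of \eqref{adjoint}, and $\varphi$ is supported in the band. Undoing the scaling proves (i).

\emph{Step 5: the nonlinear system.} Let $\ell$ be given by \eqref{ell}, and let $z$ and $h$ be as in (ii). Since $\int h\cdot\varphi=0$,
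\[
\frac d{dt}\ell(z)=\lambda\ell(z)+\mathcal Q,\qquad\mathcal Q=\int(v\cdot\nabla\varphi)\cdot v+\kappa\int\Lie_v\tau:S,\qquad|\mathcal Q|\le C\|z\|_1^2 .
\]
We may assume that $\sup_t\|z(t)\|_1$ is finite. Since $\re\lambda>0$, we then have $\ell(z(0))=-\int_0^\infty e^{-\lambda t}\mathcal Q\,dt$. Therefore
\[
|\ell(z(0))|\le C\sup_{t\ge0}\|z(t)\|_1^2 .
\]
Take $v_0=\re\varphi$. As $\varphi$ is proportional to $e^{inx_1}$, we have $\ell(v_0,0)=\frac12\|\varphi\|_0^2>0$. This proves (ii).
\end{proof}

\section{Applications to particular flows}

\subsection{Planar flows without stagnation points}

This class includes flows through a periodic array of forces with a strong enough mean current, and shear layers with a cross stream. Here the contrast between analytic and smooth flows is clearest.

\begin{cor}
Let $\nu,\kappa,\delta>0$. Every real analytic, nowhere vanishing steady flow on $\TT^2$ is locally stabilizable in the sense of \eqref{goal}, at every rate $\gamma\in(0,\delta)$, by a feedback \eqref{feedback} in any nonempty open set. The statement is false for $C^\infty$ flows.
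\end{cor}

\begin{proof}
The matrix $\nabla\Phi_t$ sends $U$ to $U\circ\Phi_t$ and has determinant one. In the frame $(U,U^\perp/|U|^2)$ it is triangular with unit diagonal, so it grows at most linearly. Hence $\Lambda=0$.

The streamlines are the leaves of the nowhere vanishing closed form $U_1\,dx_2-U_2\,dx_1$. They are all closed if its periods are rationally dependent, and all dense otherwise. In the first case $\TT^2$ is a single vortex cell. In the second, every streamline meets $\omega$. Theorem \ref{thm:analytic} applies in both cases. The last assertion is Theorem \ref{thm:main}.
\end{proof}

There is no restriction here on the size of $U$, and hence none on the Reynolds or Weissenberg number. The flow of Theorem \ref{thm:main} has a finite dimensional unstable subspace. By Theorem \ref{thm:criterion}, it can be stabilized once the actuators may also act in the band.

\subsection{Cellular and three dimensional flows}

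The cellular flow
\[
U=A(\sin x_1\cos x_2,\,-\cos x_1\sin x_2),\qquad A>0,
\]
has $\Lambda=A$. Indeed, its rate of strain is at most $A$, with equality at the stagnation point $0$. It has four vortex cells, which fill the torus up to a null set, and every disc centred at $0$ meets all four. If $5A<\delta$, such a disc therefore suffices for local stabilization at every rate below $\delta-4A$, whatever $\nu$ and $\kappa$ are.

On $\TT^3$, let $U$ be analytic with $U_3>0$ and $5\Lambda<\delta$. Every streamline crosses every slab $\{|x_3|<\eta\}$. By Theorem \ref{thm:analytic}, an arbitrarily thin slab suffices.

\section{Further remarks}

All the results concern the torus. In a domain with no-slip walls, the proof of Lemma \ref{lem:high} would have to account for short waves at the wall. The counterexample uses a net flux through the shear layer, and we have not proved an analogue in a closed container. Boundary control, also raised in \cite{DMM}, is not treated here.

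We do not claim that \eqref{sub} is optimal. Some condition of this kind is needed for a classical steady state: at a planar saddle point with exponent $\Lambda$, a $C^1$ positive definite solution of the steady equation \eqref{OB2} forces $2\Lambda<\delta$.

The streamline condition of Theorem \ref{thm:analytic} has only been shown to be sufficient. We do not know whether an adjoint mode of an analytic flow can vanish on one side of a separatrix. Finally, Theorem \ref{thm:main} does not exclude a nonlinear control strategy which first lets the perturbation grow to size $\sqrt\epsilon$ and then acts on the hidden mode through the quadratic terms.

\end{document}
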